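# Pilot, Then Confirm: Sequential Experimental Design when the Bias of Observational Evidence Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which experiment best complements observational evidence depends on how biased that evidence is, and the experiments themselves are informative about the bias. We characterize minimax proportional regret for this problem over all estimators and all randomized sequential designs, for any convex budget set and any symmetric convex bias set. Two quantities govern the answer: a design price, equal to the regret of a Bayesian audience, and an estimation price, which is a function of the oracle's risk curve. A one-shot experiment may have to pay their product. Every procedure pays at least their sum, up to a universal constant. Three waves pay the estimation price with its exact leading constant, plus the design price times a factor of order $\log\log p$, where $p$ is the number of parameters. The worst-case ratio of minimax regret to the sum has order $p$ with one wave, $\log p$ with two, and $\log\log p$ with three or more, including fully sequential designs.

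## 1 Introduction

Policy counterfactuals usually depend on more parameters than one experiment can measure precisely. Researchers therefore take some parameters from observational studies or other sites, and spend their budget on the rest. The right division depends on the bias of the borrowed estimates, which is rarely known in advance.

Epanomeritakis and Viviano (2025), henceforth EV, formalize this choice. They compare a design with an oracle that knows a bound $B$ on the bias and chooses both the design and the estimator. They solve the problem for a researcher who commits to a linear estimator, and for one who reports all the evidence to a Bayesian audience. For unrestricted estimators they give an upper and a lower bound, which can be far apart. They list sequential decisions as a question for future work. In none of their formulations can the allocation respond to what the data reveal about the bias.

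This paper determines the value of the problem when both the estimator and the timing of the experiments are unrestricted.

As an example, suppose a government wants to predict the effect of a national cash transfer. It has foreign estimates of an income response, a stipend response and a wage response, and can re-estimate each at a different cost. If the foreign estimates are slightly off, it should correct only the cheapest one. If they are far off, most of the budget should go to the most expensive one. A one-shot design must prepare for all these cases at once. In each case it must also collect enough data to justify overruling a precise external estimate, and this takes a logarithmic factor more data than the oracle needs. The two requirements multiply. A pilot only has to find out where the external evidence looks wrong. The main wave can then collect the demanding evidence in that one place.

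Section 2 defines a *design price* $A^\star$, which is the optimal value of EV's audience criterion, and an *estimation price* $\Gamma^\star$. Section 3 treats fixed designs. Section 4 contains the main results. Write $\mathcal R_w$ for the minimax regret with $w$ waves. For every problem with $p$ parameters and every $\varepsilon\in(0,1)$,

$$
\max\Big\{\frac{A^\star}{8},\,(1-\varepsilon)\Gamma^\star-C_\varepsilon\Big\}\;\le\;\mathcal R_\infty\;\le\;\mathcal R_3\;\le\;(1+\varepsilon)\Gamma^\star+C_\varepsilon A^\star\log\log(16p),
$$

where $C_\varepsilon$ depends only on $\varepsilon$. Two waves satisfy the same upper bound with a single logarithm. Since $A^\star\le p$, in a low-dimensional problem with large regret one pilot and one main wave match any sequential procedure, including the leading constant. We also show that neither logarithmic factor can be improved.

**Related literature.** Armstrong, Kline and Sun (2024) compute estimators that minimize proportional regret for a fixed design in low dimensions. The logarithmic cost of adaptation is due to Lepski (1990) and Brown and Low (1996). Cai and Low (2005) describe it for convex classes, building on the modulus of Donoho (1994). Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001) obtain exact constants for smoothness classes. Our fixed-design result, Proposition 1, is a non-asymptotic application of those ideas and serves as a benchmark. The contribution here concerns the design. The oracle uses a different experiment for each $B$, and we show when the researcher can avoid paying for all of them.

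Pilots are commonly used to learn variances or strata (Hahn, Hirano and Karlan, 2011; Tabord-Meehan, 2023; Yamin, 2026). Recent work uses observational data to guide data collection (E. Gao et al., 2026; J. Gao et al., 2026; Kawato, 2026; Opocher, 2026), with objectives other than regret over an unknown bias bound.

Screening followed by confirmation is an old principle (Chernoff, 1959) and is central to adaptive sensing (Haupt, Castro and Nowak, 2011). Our lower bounds borrow from that literature the device of tracking the allocation under the null (Castro, 2014). In a different problem, value estimation in linear bandits, a second batch is also known to remove the cost of preparing for every scale (arXiv:2612.11476).

## 2 Setup

### 2.1 Observational evidence and experiments in waves

The target is $\tau=\omega^\top\theta$, with $\theta\in\mathbb R^p$ unknown and $\omega\ne0$ known. We use the Gaussian version of EV's model with independent experiments.

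**Assumption 1 (Evidence).** The researcher observes $S^{\rm obs}\sim\mathcal N(\Lambda_0\theta+b,\Sigma_0)$, where $\Sigma_0\succ0$ and $b\in\mathbb R^{p_o}$ is unknown. There are $p_e$ experiments. An allocation $n\in\mathbb R_+^{p_e}$ produces independent outcomes $Y_i\sim\mathcal N(n_i\lambda_i^\top\theta,\,n_i)$. The quantities $\Lambda_0,\Sigma_0,\lambda_i$ are known, and the matrix $\Lambda$ that stacks $\Lambda_0$ and the $\lambda_i^\top$ has full column rank.

Thus $Y_i/n_i$ is unbiased for $\lambda_i^\top\theta$ and has precision $n_i$. Let $d\ge1$ be the dimension of the span of the $\lambda_i$, so that $d\le\min\{p,p_e\}$.

**Assumption 2 (Budget and bias).** The feasible set $\mathcal D\subset\mathbb R_+^{p_e}$ is compact and convex, and it contains $0$ and a strictly positive vector. The bias satisfies $b\in B\mathcal C$ for an unknown $B\ge0$ and a known nonempty compact convex set $\mathcal C=-\mathcal C$.

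This covers one or several linear budgets, capacity limits by site, and any norm ball or weighted box for the bias. It excludes fixed costs and mutually exclusive experiments, which can make a pilot infeasible.

**Definition 1 (Procedure).** A procedure with $w\in\{1,2,\dots,\infty\}$ waves chooses allocations $n(1),n(2),\dots$, at most $w$ of them. Each is a measurable function of $S^{\rm obs}$, earlier outcomes and an independent randomization device, and each wave has fresh noise. The total $N=\sum_tn(t)$ lies in $\mathcal D$ almost surely. The procedure ends with a measurable estimate $\delta$.

### 2.2 Design problem

Linear weights $a=(a^{\rm obs},a^{\rm exp})$ are always required to satisfy $\Lambda^\top a=\omega$. Their variance and sensitivity are

$$
\alpha(n,a)=(a^{\rm obs})^\top\Sigma_0a^{\rm obs}+\sum_i\frac{(a_i^{\rm exp})^2}{n_i},\qquad\beta(a)=\max_{u\in\mathcal C}(u^\top a^{\rm obs})^2,
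$$

with $0/0=0$. EV's oracle risk is

$$
R^*(B)=\min_{n\in\mathcal D,\,a}\{\alpha(n,a)+B^2\beta(a)\}.
$$

**Definition 2 (Regret).** The regret of a procedure is

$$
\sup_{B\ge0}\ \sup_{\theta\in\mathbb R^p,\ b\in B\mathcal C}\frac{\mathbb E_{\theta,b}(\delta-\tau)^2}{R^*(B)}.
$$

Let $\mathcal R_w$ be its infimum over procedures with $w$ waves. Let $\mathcal R(n)$ be its infimum over estimators when the allocation is fixed at $n$.

For a fixed allocation and a linear estimator, this is EV's proportional regret. Allowing the oracle to be nonlinear and sequential would lower its risk by a factor of at most $8$ (Appendix A.2, Step 1).

**Definition 3 (The two prices).** Set $L(B)=1+\log\{R^*(B)/R^*(0)\}$ and

$$
M_n(z,B)=\min_a\Big\{z\sqrt{\alpha(n,a)}+B\sqrt{\beta(a)}\Big\},\qquad M(z,B)=\min_{n\in\mathcal D}M_n(z,B).
$$

The *design price* is

$$
A^\star=\min_{n\in\mathcal D}A(n),\qquad A(n)=\sup_{B\ge0}\frac{\min_a\{\alpha(n,a)+B^2\beta(a)\}}{R^*(B)}.
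$$

The *estimation price* is

$$
\Gamma^\star=\sup_{B\ge0}\frac{M\big(\sqrt{2L(B)},B\big)^2}{R^*(B)}.
$$

Define $\Gamma(n)$ in the same way, with $M_n$ in place of $M$.

By EV's Theorem 2, $A(n)$ is their audience regret. It is convex in $n$, and $1\le A^\star\le d$ by Lemma 1 below.

In $\Gamma^\star$ the allocation is chosen separately for each $B$, so $\Gamma^\star$ can be much smaller than $\min_n\Gamma(n)$. It satisfies $2\le\Gamma^\star\le1+2\sup_BL(B)$. It depends only on the oracle's risk curve, because

$$
M(z,B)^2=\inf_{0<s<1}\frac{z^2}{s}\,R^*\Big(\frac Bz\sqrt{\frac{s}{1-s}}\Big).
$$

In the main text, $c$ and $C$ are positive universal constants, and $C_\varepsilon$ depends only on $\varepsilon$. Assumptions 1 and 2 are maintained throughout.

## 3 Experimental design with a single wave

We first describe what a nonlinear estimator can do with a given allocation.

**Proposition 1 (Fixed design).** For every $n\in\mathcal D$ with $A(n)<\infty$ and every $\varepsilon\in(0,1)$,

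$$
\max\Big\{\frac{A(n)}8,\ (1-\varepsilon)\Gamma(n)-C_\varepsilon A(n)\Big\}\le\mathcal R(n)\le(1+\varepsilon)\Gamma(n)+C_\varepsilon A(n).
$$

Moreover, $A(n)\le\Gamma(n)\le2A(n)\Gamma^\star$. In particular, $\mathcal R_1\le CA^\star\Gamma^\star$.

*Proof.* See Appendix A.3.

Up to universal constants, then, the best fixed design solves EV's audience problem with the variance at radius $B$ multiplied by $L(B)$. The same allocation has to meet this stricter requirement at every $B$. Example 1 below shows that the resulting product bound is attained.

## 4 Experimental design with several waves

### 4.1 A bound for every procedure

Neither price can be avoided by experimenting sequentially.

**Theorem 1 (Lower bound).** For every $\varepsilon\in(0,1)$,

$$
\mathcal R_\infty\ge\max\Big\{\frac{A^\star}8,\ (1-\varepsilon)\Gamma^\star-C_\varepsilon\Big\}.
$$

Consequently, $\mathcal R_\infty\ge c\,(A^\star+\Gamma^\star)$.

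*Proof.* See Appendix A.2.

The two bounds constrain the allocation in different states of the world. When the observational evidence is correct, the researcher must still have looked everywhere that bias could matter. Her expected allocation must therefore be a good audience design. When the evidence is wrong, she needs enough information to overrule it, but only in the direction in which it is wrong. A fixed design has to meet both constraints with one allocation.

### 4.2 A pilot followed by confirmation

**Theorem 2 (Upper bound).** For every $\varepsilon\in(0,1)$,

$$
\mathcal R_2\le(1+\varepsilon)\Gamma^\star+C_\varepsilon A^\star\log(3d),\qquad
\mathcal R_3\le(1+\varepsilon)\Gamma^\star+C_\varepsilon A^\star\log\log(16d).
$$

*Proof.* See Appendix A.4.

The procedure is explicit. It uses a grid of radii along which the oracle risk grows geometrically.

1. *Pilot.* Spend a small share of the budget on the audience design and another on a $D$-optimal design. Form a cautious preliminary estimate and, for each radius, an interval of acceptable estimates.
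2. *Recheck (three waves only).* Spend a further small share on radii at which the pilot estimates disagree, starting from the largest.
3. *Confirm.* Find the largest radius whose interval excludes the preliminary estimate. Spend the remaining budget on the allocation that attains $M(\sqrt{2L(B)},B)$ at that radius. Revise the estimate only if the new data confirm the discrepancy.

Theorems 1 and 2, Proposition 1 and the bound $A^\star\le d$ give the following comparisons.

**Corollary 1.** In every problem,

$$
\mathcal R_3\le C\log\log(16d)\,\mathcal R_\infty,\qquad\mathcal R_2\le(1+\varepsilon)\mathcal R_\infty+C_\varepsilon d\log(3d),\qquad\mathcal R_1\le C\,\mathcal R_\infty^2 .
$$

Along any sequence of problems with $\Gamma^\star/\{A^\star\log(3d)\}\to\infty$, both $\mathcal R_2/\Gamma^\star$ and $\mathcal R_\infty/\Gamma^\star$ tend to one.

### 4.3 How many waves are needed?

The dimension factors in these bounds are sharp. Let $\Psi_w(p)$ be the supremum of $\mathcal R_w/(A^\star+\Gamma^\star)$ over all problems with at most $p$ parameters. Write $\asymp$ for equality up to universal constants.

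**Theorem 3 (Value of each wave).** For $p\ge16$,

$$
\Psi_1(p)\asymp p,\qquad\Psi_2(p)\asymp\log p,\qquad\Psi_w(p)\asymp\log\log p\quad(3\le w\le\infty).
$$

The lower bounds hold with one linear budget, a box for $\mathcal C$, and independent observational estimates of the individual parameters.

*Proof.* See Appendix A.5.

The second and third waves each improve the order of the worst-case guarantee, and later waves do not. The theorem leaves room for later waves to help in a particular problem, by at most the factor in Corollary 1.

In the next two examples, each parameter has its own observational estimate and its own experiment. We take $\Sigma_0=\|\omega\|^{-2}I$, the budget $\sum_kn_k\le1$, and the bias bounds $|b_k|\le B/v_k$. Appendix A.5 verifies the claims.

**Example 1 (Many parameters).** Let $\omega_k=2^{p+k}$ and $v_k=p^{2k}$ for $k=1,\dots,p$, with $p$ large. Both prices are $O(p)$, and minimax regret is as follows.

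| Class of procedures | Regret |
|---|---|
| Fixed allocation, linear estimator | at least $16^p$ |
| One wave, any estimator | of order $p^2$ |
| Two waves | of order $p\log p$ |
| Three waves | $O(p\log\log p)$ |

**Example 2 (Few parameters).** Fix $p$, let $\omega_k=e^ss^k$ and $v_k=s^{3k}$, and let $s\to\infty$. Every fixed allocation has regret at least $(4p-o(1))s$, whatever the estimator. Two waves achieve at most $(4+o(1))s$. With only two parameters, a pilot can already halve the regret.

## 5 Implications for practice

The results suggest the following division of labor between waves.

- **Use the audience criterion for the pilot.** Its value bounds the regret of every procedure from below, up to a constant, even when no one involved is Bayesian.
- **Concentrate the main wave.** A single allocation, selected by the pilot, is enough.
- **Compute the gain in advance.** The gain over a fixed design is at most of order $\min_n\Gamma(n)/(A^\star+\Gamma^\star)$, and three waves attain this up to the factor $\log\log(16d)$. The calculation needs the same inputs as EV's designs.

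We have not optimized the constants $C_\varepsilon$, so the procedure would need numerical tuning in an application with moderate regret. Fixed costs, sign restrictions on the bias and unknown variances remain open. EV also consider priors that restrict only second moments of the bias. Our lower bounds apply to that criterion, since those priors include point masses on $B\mathcal C$. Our upper bounds are proved for the sets $B\mathcal C$.

## References

Armstrong, T., P. Kline and L. Sun (2024). Adapting to misspecification. arXiv:2305.14265.

Brown, L. and M. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24.

Cai, T. and M. Low (2005). On adaptive estimation of linear functionals. *Annals of Statistics* 33.

Castro, R. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20.

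Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics* 30.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Epanomeritakis, A. and D. Viviano (2025). Learning what to learn: Experimental design when combining experimental with observational evidence. arXiv:2510.23434, version of August 2026.

Gao, E., et al. (2026). Observationally informed adaptive causal experimental design. arXiv:2603.03785.

Gao, J., et al. (2026). Budgeted active experimentation for treatment effect estimation from observational and randomized data. arXiv:2602.22021.

Goldenshluger, A. and A. Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics* 6.

Hahn, J., K. Hirano and D. Karlan (2011). Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics* 29.

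Haupt, J., R. Castro and R. Nowak (2011). Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory* 57.

Kawato, K. (2026). Adaptive experiments with observational data. arXiv:2611.30595.

Kiefer, J. and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.

Klemelä, J. and A. Tsybakov (2001). Sharp adaptive estimation of linear functionals. *Annals of Statistics* 29.

Leiner, J., B. Duan, L. Wasserman and A. Ramdas (2025). Data fission: Splitting a single data point. *Journal of the American Statistical Association* 120.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

Lepski, O. and V. Spokoiny (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Annals of Statistics* 25.

Opocher, G. (2026). Learning where to look: The geometry of data combination and collection. arXiv:2607.04885.

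*Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity* (2026). arXiv:2612.11476.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Tabord-Meehan, M. (2023). Stratification trees for adaptive randomisation in randomised controlled trials. *Review of Economic Studies* 90.

Tsybakov, A. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Annals of Statistics* 26.

Yamin, J. (2026). When and how to pilot: Design rules for two-wave experiments. arXiv:2607.16982.

## Appendix A. Proofs of main results

### A.1 Preliminaries

Write $\rho=\sqrt{R^*}$ and $[x\pm t]=[x-t,x+t]$. For random variables, $\|\cdot\|_r$ is the $L^r$ norm. A standard normal $Z$ satisfies $\mathbb P(|Z|>z)\le e^{-z^2/2}$ for $z\ge0$. Integration gives

$$
\mathbb E(|Z|-z)_+^2\le2e^{-z^2/2},\qquad\mathbb E(|Z|-z)_+^4\le8e^{-z^2/2}.\tag{1}
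$$

The function $\alpha$ is jointly convex and lower semicontinuous. On bounded sets of allocations it is at least a positive multiple of $\|a\|^2$. Hence the minima in Section 2 are attained and $R^*(0)>0$. As a minimum of functions $\alpha+B^2\beta$, the curve $R^*$ is nondecreasing, concave in $B^2$ and continuous, and $\rho(B)/B$ is nonincreasing. By Cauchy–Schwarz,

$$
M(z,B)^2\le(z^2+1)R^*(B),\qquad M_n(z,B)^2\le(z^2+1)A(n)R^*(B).\tag{2}
$$

The first two lemmas are versions of the arguments of Kiefer and Wolfowitz (1960) and Donoho (1994).

**Lemma 1.** There is $n^D\in\mathcal D$ with the following property. For every $n\in\mathcal D$ and $a$, some $\tilde a$ satisfies $\tilde a^{\rm obs}=a^{\rm obs}$ and $\alpha(n^D,\tilde a)\le d\,\alpha(n,a)$. In particular, $A^\star\le d$.

*Proof.* Work on the span of the $\lambda_i$, and let $H(n)=\sum_in_i\lambda_i\lambda_i^\top$. Let $n^D$ maximize $\det H(n)$, and put $H=H(n^D)\succ0$. The first-order condition is $\operatorname{tr}\{H^{-1}H(n)\}\le d$, so $H(n)\preceq dH$ on $\mathcal D$.

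Assume $\alpha(n,a)<\infty$. Put $v=\sum_ia_i^{\rm exp}\lambda_i$ and $\tilde a_i^{\rm exp}=n_i^D\lambda_i^\top H^{-1}v$. Then $\sum_i\tilde a_i^{\rm exp}\lambda_i=v$. By Cauchy–Schwarz, the experimental variance of $\tilde a$ is

$$
v^\top H^{-1}v=\sup_{x\neq0}\frac{(v^\top x)^2}{x^\top Hx}\le d\sum_i\frac{(a_i^{\rm exp})^2}{n_i}.\qquad\square
$$

Define the information

$$
J_n(\theta,b)=(\Lambda_0\theta+b)^\top\Sigma_0^{-1}(\Lambda_0\theta+b)+\sum_in_i(\lambda_i^\top\theta)^2 .
$$

**Lemma 2.** Let $\mathcal D'\subset\mathbb R_+^{p_e}$ be nonempty, compact and convex. Let $z>0$ and $0<\Delta<\min_{n\in\mathcal D'}M_n(z,B)$. Then some $\theta$ and $b\in B\mathcal C$ satisfy $\omega^\top\theta=\Delta$ and $J_n(\theta,b)\le z^2$ for all $n\in\mathcal D'$.

*Proof.* We use Sion's (1958) theorem: for a continuous convex–concave function on a product of convex sets, one of them compact, infimum and supremum can be exchanged.

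Suppose first that $\mathcal D'$ contains a strictly positive vector. Then

$$
|x|^2=(x^{\rm obs})^\top\Sigma_0^{-1}x^{\rm obs}+\max_{n\in\mathcal D'}\sum_in_i(x_i^{\rm exp})^2
$$

defines a norm. By Sion's theorem, its squared dual norm is $\sup_x\{2a^\top x-|x|^2\}=\min_{n\in\mathcal D'}\alpha(n,a)$. The set $V=\{x-(b,0):|x|\le z,\ b\in B\mathcal C\}$ is compact and convex, so

$$
\min_{n\in\mathcal D'}M_n(z,B)=\inf_a\max_{v\in V}a^\top v=\max_{v\in V}\inf_aa^\top v .
$$

The last infimum equals $\omega^\top\theta$ if $v=\Lambda\theta$, and $-\infty$ if $v$ is outside the range of $\Lambda$. A maximizer gives a pair $(\theta,b)$ that meets the constraints. Scale it down so that $\omega^\top\theta=\Delta$.

In general, apply this argument to $\mathcal D'+\gamma\mathbf 1$. By lower semicontinuity and coercivity of $\alpha$, the corresponding minimum still exceeds $\Delta$ for small $\gamma>0$. Finally, $J_n\le J_{n+\gamma\mathbf 1}$. $\square$

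Fix a procedure. Let $\mathbb P_0$ and $\mathbb P_1$ be its laws at $(0,0)$ and $(\theta,b)$. Let $\mathcal F_t$ be generated by $S^{\rm obs}$, the randomization device and the first $t$ waves. Write $J(t)=J_{n(1)+\dots+n(t)}(\theta,b)$.

**Lemma 3.** We have $\mathrm{KL}(\mathbb P_0,\mathbb P_1)=J_{\bar n}(\theta,b)/2$, where $\bar n=\mathbb E_0N$. If $T\le\infty$ is a stopping time, $E\in\mathcal F_T$, and $J(T)\le y$ on $E$, then for every $r>1$,

$$
\mathbb P_1(E)\le\mathbb P_0(E)^{1-1/r}e^{(r-1)y/2}.
$$

In particular, $\mathbb P_1(E)^2\le e^y\,\mathbb P_0(E)$.

*Proof.* The likelihood ratio on $\mathcal F_t$ is $\exp\{V_t-J(t)/2\}$, where

$$
V_t=(\Lambda_0\theta+b)^\top\Sigma_0^{-1}S^{\rm obs}+\sum_{s\le t}\sum_i(\lambda_i^\top\theta)Y_i(s).
$$

Under $\mathbb P_0$, both $V_t$ and $\exp\{rV_t-r^2J(t)/2\}$, for any real $r$, are martingales, with means $0$ and $1$. They are bounded in $L^2$ because $J(t)$ is bounded. These facts and the likelihood ratio formula therefore extend to all stopping times, including $\infty$. The divergence formula follows. On $E$, the $r$th power of the likelihood ratio is at most $\exp\{rV_T-r^2J(T)/2\}\,e^{r(r-1)y/2}$. Apply Hölder's inequality. $\square$

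For the upper bounds, fix $\varepsilon\in(0,1/20]$. For $k\ge1$ define

$$
\rho_k=\rho(0)e^{\varepsilon k},\qquad L_k=1+2\varepsilon k,\qquad B_k=\sup\{B:\rho(B)\le\rho_k\}\in(0,\infty].
$$

Note that $\rho_k^2e^{-L_k}\le\rho(0)^2$. Given $b\in B\mathcal C$, let $j$ be the smallest $k\ge1$ with $B\le B_k$. Then

$$
\rho_j\le e^\varepsilon\rho(B).\tag{3}
$$

Let $n^A$ attain $A^\star$, and use the convention $\infty\cdot0=0$.

**Lemma 4.** For each $k\ge1$ the following hold.

(i) There are $n^k\in\mathcal D$ and $a^k$ such that $s_k=\sqrt{2L_k\alpha(n^k,a^k)}$ and $c_k=B_k\sqrt{\beta(a^k)}$ satisfy

$$
s_k+c_k\le\min\{\Gamma^\star,3L_k\}^{1/2}\rho_k .
$$

If $n^k$ must equal a given $n$ with $A(n)<\infty$, the same holds with $\min\{\Gamma(n),3L_kA(n)\}$.

(ii) There is $a^{A,k}$ with $\alpha(n^A,a^{A,k})+B_k^2\beta(a^{A,k})\le A^\star\rho_k^2$.

(iii) If $k\ge j$, then $|b^\top a^{\rm obs}|\le B_k\sqrt{\beta(a)}\,\rho_j/\rho_k$ for every $a$.

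*Proof.* Suppose $B_k<\infty$. Then $\rho(B_k)=\rho_k$ and $L(B_k)=L_k$, so (i) and (ii) follow from Definition 3 and (2). Part (iii) follows from $B\le B_j\le B_k\rho_j/\rho_k$.

Suppose $B_k=\infty$. Part (iii) is then immediate, and $\rho(\infty)\le\rho_k$. As $B\to\infty$, the minimizers in Definition 3 have bounded $\alpha$ and $\beta\to0$. A limit point has $\beta=0$ and satisfies the bounds with $\rho(\infty),L(\infty)$ in place of $\rho_k,L_k$. This gives (ii). For (i), multiply by $\sqrt{L_k/L(\infty)}$ and use $L_k/L(\infty)\le\rho_k^2/\rho(\infty)^2$, which holds because $(1+\log x)/x$ decreases on $[1,\infty)$. $\square$

The last lemma is an interval form of Lepski's method, in the spirit of Goldenshluger and Nemirovski (1997).

**Lemma 5.** Given intervals $[T_k\pm t_k]$, let $y_1=T_1$, and let $y_k$ be the projection of $y_{k-1}$ onto the $k$th interval. Then $y=\limsup_ky_k$ satisfies, for every $j$,

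$$
|y-\tau|\le\max\Big\{|T_j-\tau|+t_j,\ \sup_{k>j}(|T_k-\tau|-t_k)_+\Big\}.
$$

*Proof.* The point $y_j$ lies in the $j$th interval. Each later $y_k$ lies between $y_{k-1}$ and the point of the $k$th interval nearest to $\tau$. Use induction. $\square$

### A.2 Proof of Theorem 1

Take a procedure with finite regret $\mathcal R$.

*Step 1 (design price).* Let $\bar n=\mathbb E_0N\in\mathcal D$. Fix $B$ and $0<\Delta<M_{\bar n}(1,B)$. Lemma 2 with $\mathcal D'=\{\bar n\}$ gives an alternative with $\tau=\Delta$ and $\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence

$$
\mathbb E_0\delta^2+\mathbb E_1(\delta-\Delta)^2\ge\frac{\Delta^2}2\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac{\Delta^2}4 .
$$

Both parameter points have bias in $B\mathcal C$. The worst-case risk at radius $B$ is therefore at least

$$
\frac{M_{\bar n}(1,B)^2}{8}\ge\frac18\min_a\{\alpha(\bar n,a)+B^2\beta(a)\}.
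$$

Since $\bar n$ does not depend on $B$, we obtain $\mathcal R\ge A(\bar n)/8\ge A^\star/8$.

*Step 2 (estimation price).* Fix $\gamma\in(0,1)$ and $B$. Put

$$
L=L(B),\qquad z=(1-\gamma)\sqrt{2L},\qquad\Delta=(1-\gamma)^2M(\sqrt{2L},B).
$$

Then $\Delta<M(z,B)$. Lemma 2 with $\mathcal D'=\mathcal D$ gives an alternative with $\tau=\Delta$ and $J(\infty)\le z^2$ almost surely.

Suppose $\mathcal RR^*(B)<\Delta^2$. By Markov's inequality, $\mathbb P_0(\delta\ge\gamma\Delta)\le e^{1-L}/\gamma^2$. Lemma 3 with $r=1/(1-\gamma)$ gives

$$
\mathbb P_1(\delta\ge\gamma\Delta)\le(e/\gamma^2)^\gamma e^{-\gamma^2L}.
$$

This is at most $\gamma$ once $L\ge L_\gamma$, a constant depending only on $\gamma$. The risk under $\mathbb P_1$ is then at least $(1-\gamma)^3\Delta^2$. Whether or not the supposition holds, we conclude that

$$
\mathcal R\ge(1-\gamma)^7\frac{M(\sqrt{2L(B)},B)^2}{R^*(B)}\qquad\text{whenever }L(B)\ge L_\gamma.\tag{4}
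$$

At all other radii, the ratio is at most $3L_\gamma$ by (2). Thus $\mathcal R\ge(1-\gamma)^7\Gamma^\star-3L_\gamma$, and we take $\gamma=\varepsilon/7$. The last claim follows by taking $\varepsilon=1/2$ and using $\mathcal R\ge A^\star/8\ge1/8$. $\square$

### A.3 Proof of Proposition 1

*Step 1 (lower bound).* Repeat Appendix A.2 with $\mathcal D'=\{n\}$ in both steps. Inequality (4) holds with $M_n$. When $L(B)<L_\gamma$, the ratio is at most $3L_\gamma A(n)$ by (2).

*Step 2 (upper bound).* Take the weights in Lemma 4(i) for the allocation $n$. Let $T_k$ be the corresponding linear estimators, and put $\xi_k=T_k-\mathbb ET_k$. The variance of $\xi_k$ is $s_k^2/(2L_k)\le2A(n)\rho_k^2$. Apply Lemma 5 with $t_k=(1+\varepsilon)s_k$. By Lemma 4(iii),

$$
|y-\tau|\le(1+\varepsilon)\sqrt{\Gamma(n)}\,\rho_j+|\xi_j|+\sup_k(|\xi_k|-t_k)_+ .
$$

By (1), the second moment of the supremum is at most

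$$
4A(n)\sum_k\rho_k^2e^{-(1+2\varepsilon)L_k}\le C_\varepsilon A(n)\rho(0)^2 .
$$

Take $L^2$ norms, use (3), square, and rescale $\varepsilon$.

*Step 3 (product bound).* The inequality $A(n)\le\Gamma(n)$ follows from the definitions. For the other one,

$$
M_n(z,B)^2\le2\min_a\{z^2\alpha(n,a)+B^2\beta(a)\}\le2A(n)z^2R^*(B/z)\le2A(n)M(z,B)^2 .
$$

Taking $n=n^A$ gives $\mathcal R_1\le CA^\star\Gamma^\star$. $\square$

### A.4 Proof of Theorem 2

We may assume $\Gamma^\star<\infty$. In this proof, $C$ denotes constants that depend only on $\varepsilon\in(0,1/20]$. Let $\ell=\log(3d)$ for two waves and $\ell=\log\log(16d)$ for three. Set

$$
G^2=\max\{\Gamma^\star,C_0A^\star\ell\},\qquad\kappa^2=A^\star/\varepsilon,\qquad x=\varepsilon G/\kappa,\qquad\eta=e^{-x^2/32},
$$

$$
K=\lceil d^2/\varepsilon^7\rceil,\qquad\nu=\log K .
$$

We have $x^2\ge\varepsilon^3C_0\ell$. Hence $C_0$ can be chosen, depending only on $\varepsilon$, so that $x\ge4$ and

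$$
\eta\le K^{-3}\ \text{ (two waves)},\qquad\eta\le c_0\nu^{-10}\ \text{ (three waves)}.\tag{5}
$$

Here $c_0=c_0(\varepsilon)\le1$ is a small constant fixed in Step 4. The constants $C$ do not depend on $c_0$ or $C_0$.

Fix $(\theta,b)$, with index $j$ as in Appendix A.1. The index $j$ is used only in the analysis. Take $n^k,a^k,s_k,c_k$ from Lemma 4(i), and put $\mu_k=\tau+b^\top(a^k)^{\rm obs}$. For $k\ge j$, Lemma 4 gives

$$
|\mu_k-\tau|+s_k\le G\rho_k,\qquad|\mu_k-\tau|\le\min\{G,\sqrt{3L_k}\}\,\rho_j.\tag{6}
$$

*Step 1 (spending shares of the evidence).* We split the observational estimate by adding noise, as in data fission (Leiner et al., 2025). Using the randomization device, add to $tS^{\rm obs}$ an independent Brownian bridge on $[0,1]$ with covariance parameter $\Sigma_0$. The result is a Brownian motion with drift $\Lambda_0\theta+b$. The procedure uses $S^{\rm obs}$ only through successive increments of this motion.

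To *spend a share $f$ on $n$* means to run the allocation $fn$ and read the next increment of length $f$. For every $a$ with $\alpha(n,a)<\infty$, this yields a linear statistic whose law, given everything read before, is

$$
\mathcal N\big(\tau+b^\top a^{\rm obs},\ \alpha(n,a)/f\big).
$$

Several shares can be spent in one wave, since experimental outcomes can be split in the same way. If the shares sum to at most one, the total allocation lies in $\mathcal D$, because $\mathcal D$ is convex and contains $0$.

*Step 2 (pilot).* In wave one, spend $\varepsilon$ on $n^A$ and $\varepsilon$ on $n^D$.

The first share and the weights $a^{A,k}$ give statistics $X_k$. For $k\ge j$, their bias and standard deviation are at most $\kappa\rho_k$. Therefore, for $k\ge j$ and $y\ge2$,

$$
\mathbb P(|X_k-\tau|>y\kappa\rho_k)\le e^{-y^2/8},\qquad\|X_k-\tau\|_4\le3\kappa\rho_k\le\varepsilon G\rho_k.\tag{7}
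$$

Let $\bar\tau$ be the output of Lemma 5 for the intervals $[X_k\pm5\kappa\sqrt{L_k}\rho_k]$. This is the preliminary estimate. By (1), the supremum in that lemma has fourth moment at most $8\kappa^4\sum_k\rho_k^4e^{-8L_k}\le C\kappa^4\rho(0)^4$. Hence

$$
\|\bar\tau-\tau\|_4\le C\sqrt{A^\star L_j}\,\rho_j.\tag{8}
$$

For $k>K$, the second share and Lemma 1 give Gaussian statistics $U_k$ with mean $\mu_k$ and variance at most $dG^2\rho_k^2/(2\varepsilon L_k)$. Since $L_k\ge d^2/\varepsilon^6$,

$$
\mathbb P(|U_k-\mu_k|>\varepsilon G\rho_k)\le e^{-\varepsilon^3L_k/d}\le e^{-\sqrt{L_k}},\qquad\|U_k-\mu_k\|_4\le\varepsilon G\rho_k.\tag{9}
$$

*Step 3 (intervals and the recheck).* Call an interval $I_k$ *valid* if it contains $[\mu_k\pm(s_k+6\varepsilon G\rho_k)]$. Write $D_k=\sup_{u\in I_k}|u-\tau|$. We use three kinds of intervals. For $k\ge j$, the last two columns follow from (6).

| Kind | $I_k$ | Valid if | $D_k$ is at most |
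|---|---|---|---|
| pilot | $[X_k\pm(1+8\varepsilon)G\rho_k]$ | $\lvert X_k-\tau\rvert\le2\varepsilon G\rho_k$ | $(1+8\varepsilon)G\rho_k+\lvert X_k-\tau\rvert$ |
| direct | $[U_k\pm(s_k+7\varepsilon G\rho_k)]$ | $\lvert U_k-\mu_k\rvert\le\varepsilon G\rho_k$ | $(1+8\varepsilon)G\rho_k+\lvert U_k-\mu_k\rvert$ |
| wide | $[X_k\pm2\nu G\rho_k]$ | $\lvert X_k-\tau\rvert\le\nu\varepsilon G\rho_k$ | $2\nu G\rho_k+\lvert X_k-\tau\rvert$ |

For $k>K$, use the direct interval. With two waves, use the pilot interval for every $k\le K$, and set $h=0$.

With three waves, set

$$
h=\lceil\varepsilon^{-1}\log\nu\rceil,\qquad K_1=\min\{K,\lceil3\nu h/\varepsilon^4\rceil\},\qquad f_k=\frac{3\nu}{\varepsilon^2L_k}.
$$

Then $\nu\le e^{\varepsilon h}\le2\nu$, $K_1\le C\nu^2$ and $\sum_{k\le K}f_k\le C\nu^2$. Use the pilot interval for $k\le K_1$.

Call $k$ *intermediate* if $K_1<k\le K$. For such $k$ we have $k>h$ and $f_k\le\varepsilon/(2h)$. An intermediate $k$ is *flagged* if $|X_k-X_{k-h}|>\varepsilon G\rho_k$. There are three cases.

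- If $k$ is not flagged, use the pilot interval.
- If $k$ is flagged and the sum of $f_i$ over flagged $i\ge k$ is at most $\varepsilon$, spend $f_k$ on $n^k$ in wave two. Let $U_k$ be the statistic with weights $a^k$, and use the direct interval.
- Otherwise, use the wide interval.

Wave two spends at most $\varepsilon$. Given the pilot, each $U_k$ that it produces has mean $\mu_k$ and variance at most $\varepsilon^2G^2\rho_k^2/(6\nu)$. So it satisfies the moment bound in (9), and its interval is invalid with conditional probability at most $K^{-3}$.

*Step 4 (properties of the intervals).* By (9) and the Borel–Cantelli lemma, almost surely all but finitely many intervals are valid. We claim that there are events $F$ and $F'$ with the following properties.

(a) Outside $F$, all $I_k$ with $k\ge j+h$ are valid. Outside $F\cup F'$, all $I_k$ with $k\ge j$ are valid.

(b) $\mathbb P(F)\le CL_j^{-2}$.

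(c) $\|\max\{G\rho_j,D_j\}\|_2\le(1+11\varepsilon)G\rho_j$ and $\|1_{F'}D_{j+h}\|_2\le\varepsilon G\rho_j$.

With two waves, let $F'$ be empty, and let $F$ be the event that some $I_k$ with $k\ge j$ is invalid. Indices above $K$ contribute at most $\sum_{k\ge j}e^{-\sqrt{L_k}}\le CL_j^{-2}$ to its probability. Indices up to $K$ matter only if $j\le K$, and contribute at most $K\eta\le K^{-2}\le L_j^{-2}$. This proves (a) and (b). Part (c) follows from the table, (7) and (9).

With three waves, let $F$ be the event that some $I_k$ with $k\ge j$ is invalid, disregarding unflagged intermediate indices below $j+h$. Let $O$ be the event that some $k\ge j$ receives a wide interval. Put

$$
F'=O\cup\{|X_k-\tau|>2\varepsilon G\rho_k\text{ for some }j\le k<j+h\}.
$$

Part (a) holds by construction.

For (b), indices above $K$ are treated as before. Indices up to $K_1$ matter only if $j\le K_1$, and contribute at most $K_1\eta\le C\nu^{-8}\le CL_j^{-2}$. An intermediate index $k\ge j$ can contribute to $F$ in three ways.

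- It has an invalid direct interval. This has probability at most $K^{-3}$.
- It has an invalid wide interval. By (7), this has probability at most $e^{-\nu^2x^2/8}\le K^{-3}$.
- It is unflagged, $k\ge j+h$, and its pilot interval is invalid. Then $|X_{k-h}-\tau|>\varepsilon G\rho_k\ge\nu x\kappa\rho_{k-h}$. By (7), this also has probability at most $K^{-3}$.

Such indices exist only if $j\le K$. Together they contribute at most $3K^{-2}\le3L_j^{-2}$, which proves (b).

For (c), note from (7) that an intermediate $k\ge j+h$ is flagged with probability at most $2\eta$. Flagged indices in $[j,j+h)$ have total share at most $\varepsilon/2$. Thus, on $O$, flagged indices $k\ge j+h$ have total share above $\varepsilon/2$. By Markov's inequality,

$$
\mathbb P(F')\le\frac{4\eta}{\varepsilon}\sum_{k\le K}f_k+h\eta\le C\nu^2\eta\le Cc_0\nu^{-8}.
$$

Set $U_k=\mu_k$ when $U_k$ is not collected. The table gives

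$$
\max\{G\rho_j,D_j\}\le(1+8\varepsilon)G\rho_j+|X_j-\tau|+|U_j-\mu_j|+2\nu G\rho_j1_O .
$$

It also gives $\|D_{j+h}\|_4\le3\nu G\rho_{j+h}\le6\nu^2G\rho_j$. By Hölder's inequality,

$$
\|1_{F'}D_{j+h}\|_2\le6(Cc_0)^{1/4}G\rho_j .
$$

Choosing $c_0$ small proves both bounds in (c).

*Step 5 (confirmation).* Let $\hat k$ be the largest $k$ with $\bar\tau\notin I_k$. It is finite almost surely: the $\mu_k$ are bounded by (6), and valid intervals contain $[\mu_k\pm6\varepsilon G\rho_k]$. If there is no such $k$, set $\hat k=0$ and $\delta=\bar\tau$.

Otherwise, spend $1-3\varepsilon$ on $n^{\hat k}$ in the last wave. The weights $a^{\hat k}$ give a statistic $T=\mu_{\hat k}+\xi$. Put $t_k=(1+4\varepsilon)s_k$ and $I_+=\bigcap_{k>\hat k}I_k$, which is a closed interval containing $\bar\tau$. Report

$$
\delta=\begin{cases}\bar\tau&\text{if }|T-\bar\tau|\le t_{\hat k},\\ \text{the projection of }T\text{ onto }I_+&\text{otherwise.}\end{cases}
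$$

In all cases, $\delta\in I_k$ for every $k>\hat k$. The shares sum to at most one, so the procedure is feasible.

*Step 6 (a pathwise bound).* Define $\Xi=0$ if $\hat k<j$. Otherwise define

$$
\Xi=|\xi|\cdot1\big\{|\mu_{\hat k}-\bar\tau|>\varepsilon t_{\hat k}\ \text{ or }\ |\xi|>(1-\varepsilon)t_{\hat k}\big\}.
$$

If $\hat k\ge j$ and $|T-\bar\tau|>t_{\hat k}$, then $\Xi=|\xi|$. We claim that

$$
|\delta-\tau|\le\max\{G\rho_j,D_j\}+1_{F'}D_{j+h}+1_F|\bar\tau-\tau|+2\Xi/\varepsilon.\tag{10}
$$

If $\hat k<j$, then $\delta\in I_j$, so $|\delta-\tau|\le D_j$.

Suppose next that $\hat k\ge j$ and all $I_k$ with $k\ge\hat k$ are valid. Then $|\mu_{\hat k}-\bar\tau|>(1+5\varepsilon)s_{\hat k}$, so $\Xi=|\xi|$. There are two subcases.

- Let $|T-\bar\tau|\le t_{\hat k}$. Then $|\xi|>\varepsilon s_{\hat k}$, so $|\bar\tau-\mu_{\hat k}|\le t_{\hat k}+|\xi|\le2|\xi|/\varepsilon$. Now (6) gives (10).
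- Let $|T-\bar\tau|>t_{\hat k}$. By (6), $|T-\tau|\le G\rho_j+|\xi|$. If $\delta<T$, then $\delta=\sup I_+\ge\inf_{k>\hat k}\mu_k\ge\tau-G\rho_j$. The case $\delta>T$ is symmetric. Thus $|\delta-\tau|\le G\rho_j+|\xi|$.

Suppose finally that $\hat k\ge j$ and some $I_k$ with $k\ge\hat k$ is invalid. If $F$ does not occur, then (a) shows that $F'$ occurs and $\hat k<j+h$. Hence $|\delta-\tau|\le D_{j+h}$. If $F$ occurs, then either $\delta=\bar\tau$, or $\Xi=|\xi|$ and $\delta$ lies between $\bar\tau$ and $T$. Hence $|\delta-\tau|\le|\bar\tau-\tau|+G\rho_j+\Xi$. This proves (10).

*Step 7 (risk).* Condition on everything read before the last wave, with $\hat k=k\ge j$. The noise $\xi$ is centered Gaussian with variance

$$
\sigma_k^2=\frac{s_k^2}{2(1-3\varepsilon)L_k}\le\frac{s_k^2}{L_k}\le3\rho_k^2 .
$$

If $|\mu_k-\bar\tau|>\varepsilon t_k$, then by (6),

$$
\sigma_k\le\frac{|\bar\tau-\tau|+|\mu_k-\tau|}{\varepsilon\sqrt{L_k}}\le\frac1\varepsilon\Big(\frac{|\bar\tau-\tau|}{\sqrt{L_j}}+\sqrt3\,\rho_j\Big).
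$$

Otherwise, use $(1-\varepsilon)^2(1+4\varepsilon)^2(1-3\varepsilon)\ge1+\varepsilon$, which holds for $\varepsilon\le1/20$. The conditional second moment of $\Xi$ is then at most

$$
\sigma_k^2\,\mathbb E\big[Z^21\{Z^2>2(1+\varepsilon)L_k\}\big]\le C\rho_k^2e^{-L_k}\le C\rho(0)^2 .
$$

Together with (8), these bounds give $\|\Xi\|_2\le C\sqrt{A^\star}\rho_j$. By (8), (b) and Hölder's inequality, also $\|1_F(\bar\tau-\tau)\|_2\le C\sqrt{A^\star}\rho_j$. Taking norms in (10) and using (c),

$$
\|\delta-\tau\|_2\le\big\{(1+12\varepsilon)G+C\sqrt{A^\star}\big\}\rho_j .
$$

By (3), the regret is at most

$$
e^{2\varepsilon}(1+\varepsilon)(1+12\varepsilon)^2(\Gamma^\star+C_0A^\star\ell)+CA^\star .
$$

Rescaling $\varepsilon$ completes the proof. $\square$

### A.5 Proof of Theorem 3 and of the examples

The upper bounds follow from Theorem 2, Proposition 1 and $A^\star\le d\le p$. By Theorem 1, it suffices to prove the lower bounds for large $p$. Constants in this proof are universal.

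*Step 1 (a family of problems).* Index the parameters by consecutive integers ending at $K$. Take

$$
\Lambda_0=I,\qquad\Sigma_0=\|\omega\|^{-2}I,\qquad\mathcal C=\{u:|u_k|\le1/v_k\text{ for all }k\},\qquad\mathcal D=\Big\{n\ge0:\sum_in_i\le1\Big\}.
$$

Every entry of every $\lambda_i$ has absolute value at most one. The *own experiment* of $\theta_k$ is the one whose loading is the unit vector $e_k$. Put $\chi_k=\omega_k/v_k$ and $\chi_{K+1}=0$. We will always have $\omega_k\ge2$, $\omega_{k+1}\ge2\omega_k$ and $\chi_{k+1}\le\chi_k/2$.

For any feasible allocation and weights,

$$
|\omega_k-a_k^{\rm obs}|\le\sum_i|a_i^{\rm exp}|\le\sqrt\alpha,\qquad|a_k^{\rm obs}|/v_k\le\sqrt\beta .
$$

Considering whether $|a_k^{\rm obs}|\ge\omega_k/2$ gives

$$
\rho(B)\ge\tfrac12\min\{\omega_k,B\chi_k\}.\tag{11}
$$

If no experiment loads on $\theta_k$, then $\rho(B)\ge B\chi_k$. The same dichotomy at $k=K$, with $\|\omega\|^2\le\frac43\omega_K^2$, gives $R^*(0)\ge1/6$. The purely observational estimator gives $R^*(0)\le1$.

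Now estimate $\theta_k$ for $k\le i$ from own experiments with $n_k\propto\omega_k$, and the other parameters from $S^{\rm obs}$. This estimator has

$$
\alpha\le1+\Big(\sum_{k\le i}\omega_k\Big)^2\le1+4\omega_i^2,\qquad\sqrt\beta\le2\chi_{i+1},\qquad\text{so}\quad\rho(B)\le3\omega_i+2B\chi_{i+1}.\tag{12}
$$

Our alternatives are $\theta=te_k$ and $b=-\theta$, with law $\mathbb P_k$. They have radius $B=tv_k$ and target $\Delta=t\omega_k$. The law of $S^{\rm obs}$, and hence of $n(1)$, is the same as under $\mathbb P_0$. For $y\ge8$,

$$
\mathbb E_k(\delta-\Delta)^2\le\frac{\Delta^2}{16}\ \text{ and }\ \mathbb P_0\Big(\delta\ge\frac\Delta2\Big)\le4^{-y}\quad\Longrightarrow\quad\mathbb P_k(J(\infty)>y)\ge\frac12.\tag{13}
$$

Indeed, $\mathbb P_k(\delta<\Delta/2)\le1/4$, and Lemma 3 gives $\mathbb P_k(\delta\ge\Delta/2,\,J(\infty)\le y)\le(e/4)^{y/2}\le1/4$. Below, $N_k$ is the total allocation to the own experiment of $\theta_k$.

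*Step 2 (one and two waves).* Take Example 1 with $p\ge40$. We have $A^\star\le p$. By (12), $R^*\le9\cdot16^p$, so $\Gamma^\star\le Cp$.

Consider a procedure with regret $\mathcal R$, and put $x=\max\{1,\mathcal R/p\}$. We may assume $x\le p$. Let $t=20\sqrt{xp}$. By (12), $\rho(tv_k)\le5\omega_k$. The risk under $\mathbb P_k$ is thus at most $25xp\,\omega_k^2=\Delta^2/16$. Also $\mathbb P_0(\delta\ge\Delta/2)\le4xp/\Delta^2\le4^{-p}$. Since $J(\infty)=t^2N_k$, (13) yields

$$
\mathbb P_k\Big(N_k>\frac1{400x}\Big)\ge\frac12\qquad\text{for all }k .
$$

With one wave, the same probabilities hold under $\mathbb P_0$. Then $1\ge\sum_k\mathbb E_0N_k\ge p/(800x)$. Hence $\mathcal R_1\ge cp^2$ for large $p$.

With two waves, at least half of the indices satisfy $\mathbb E_0n_k(1)\le2/p$. For each of them, the event

$$
E_k=\{n_k(1)\le8/p,\ N_k>1/(400x)\}
$$

has $\mathbb P_k(E_k)\ge1/4$. It belongs to $\mathcal F_1$, and $J(1)\le3200x$ on it. By Lemma 3, $\mathbb P_0(E_k)\ge e^{-3200x}/16$. Therefore

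$$
1\ge\sum_k\mathbb E_0N_k\ge\frac p2\cdot\frac{e^{-3200x}}{6400x},
$$

and $\mathcal R_2\ge cp\log p$ for large $p$.

This proves the bounds on $\Psi_1$ and $\Psi_2$. With Proposition 1 and Theorem 2, it also gives the last three rows of the table in Example 1. For the first row, $R^*$ is bounded, so a linear estimator with finite regret has $\beta=0$. Then $\alpha\ge\omega_p^2=16^p$, while $R^*(0)\le1$.

*Step 3 (a problem that is hard for any number of waves).* Let $q\ge900$ be an integer, and put $Q=q^q$. Index the parameters by $k_0\le k\le K$, where $k_0=(2q)^{2q}$ and $K=(4q)^{2q}$. Set

$$
\omega_{k_0}=2^{k_0},\qquad\frac{\omega_{k+1}}{\omega_k}=\frac{k^{1/(2q)}}q\in[2,4],\qquad\chi_k=q^{-k},\qquad v_k=\omega_kq^k .
$$

Then $2^k\le\omega_k\le4^k$. For $k+q\le K$,

$$
\sqrt k\le Q\,\frac{\omega_{k+q}}{\omega_k}=\frac{v_{k+q}}{v_k}\le\sqrt{2k}.\tag{14}
$$

Every $\theta_k$ with $k<K$ has its own experiment. There are also joint experiments with loadings $\lambda_{ik}=H_{ik}/\sqrt k$ for $k<K$, where $H$ is a $\pm1$ matrix with orthogonal columns. No experiment loads on $\theta_K$. The uniform allocation $n^H$ over the joint experiments gives independent estimates of the $\theta_k$, $k<K$, with variances $k$.

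We claim that $A^\star+\Gamma^\star\le CQ^2$. Given $B$, let $i$ be the largest index with $v_i\le B$, or $i=k_0-1$ if there is none. By (11) and the sentence after it,

$$
\rho(B)\ge\tfrac12Bq^{-i-1},\qquad\text{and}\qquad\rho(B)\ge\tfrac12\omega_i\ \text{ if }i\ge k_0 .
$$

Estimate $\theta_k$ experimentally for $k\le i-q$, and observationally otherwise. Then

$$
B\sqrt\beta\le2BQq^{-i-1}\le4Q\rho(B).
$$

To bound the variance terms, note that $L(B)\le\log\{6eR^*(B)\}$ and that $\log(6ey)/y$ decreases for $y\ge1/6$. Hence $L(B)/R^*(B)\le6$ always, and $L(B)/R^*(B)\le Ci/\omega_i^2$ if $i\ge k_0$.

If $i-q<k_0$, then $\alpha=1$ under every allocation, and $\alpha\le L(B)\alpha\le6R^*(B)$. Otherwise, (14) gives $i\,\omega_{i-q}^2\le2Q^2\omega_i^2$. Under $n^H$,

$$
\alpha\le1+\sum_{k\le i-q}k\omega_k^2\le1+4Q^2\omega_i^2\le CQ^2R^*(B).
$$

Under the allocation in (12),

$$
L(B)\alpha\le L(B)\{1+8Q^2\omega_i^2/i\}\le CQ^2R^*(B).
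$$

These bounds give $A(n^H)\le CQ^2$ and $\Gamma^\star\le CQ^2$, as claimed.

*Step 4 (the sequential lower bound).* Take any procedure for this problem, with regret $\mathcal R$, and put $x=\max\{1,\mathcal R/Q^2\}$. We show that $x\ge c\log q$, and may assume $x\le q$.

For $k_0\le k<K-q$, use the alternative with $t=30\sqrt{xk}$. By (14), its radius is at most $30\sqrt x\,v_{k+q}\le qv_{k+q}$. By (12) and (14),

$$
\rho(tv_k)\le5\omega_{k+q}\le5\sqrt{2k}\,\omega_k/Q .
$$

The risk under $\mathbb P_k$ is therefore at most $50xk\omega_k^2\le\Delta^2/16$. Since $Q^2\le k_0$, we also have $\mathbb P_0(\delta\ge\Delta/2)\le4xQ^2/\Delta^2\le4^{-k}$. By (13), $\mathbb P_k(J(\infty)>k)\ge1/2$.

The joint experiments contribute at most $t^2/k$ to the information. Thus

$$
J(\infty)\le900x(kN_k+1),
$$

and the analogous bound holds after each wave. Because $k>1800x$, it follows that $\mathbb P_k(N_k>1/k)\ge1/2$.

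Let $T$ be the first $s\ge0$ with $n_k(1)+\dots+n_k(s+1)>1/k$. This is a stopping time, since each allocation is chosen before its outcomes are seen. We have $\{T<\infty\}=\{N_k>1/k\}$, and $J(T)\le1800x$ on this event. Lemma 3 gives $\mathbb P_0(N_k>1/k)\ge e^{-1800x}/4$. Consequently,

$$
1\ge\sum_k\mathbb E_0N_k\ge\frac{e^{-1800x}}4\sum_{k=k_0}^{K-q-1}\frac1k\ge\frac q4e^{-1800x}.
$$

So $x\ge\log(q/4)/1800$. For large $q$, this and Step 3 give

$$
\mathcal R_\infty\ge c\,(A^\star+\Gamma^\star)\log q .
$$

Given a large $p$, take the largest $q$ with $(4q)^{2q}\le p$. Then $\log q\ge c\log\log p$. Hence $\Psi_w(p)\ge\Psi_\infty(p)\ge c\log\log p$ for every $w$, which completes the proof of Theorem 3.

*Step 5 (Example 2).* By (12), $\sup_BL(B)\le(2+o(1))s$. Thus $\Gamma^\star\le(4+o(1))s$, and Theorem 2 gives the bound for two waves.

Any fixed allocation has $n_k\le1/p$ for some $k$. Take $B=sv_k$. By (11), $L(B)=(2+o(1))s$. The first bound on $\alpha$ in (12), together with $B\chi_{k+1}\le\omega_k/s$, gives $R^*(B)\le(1+o(1))\omega_k^2$. Finally,

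$$
M_n(z,B)\ge\min_{u\in\mathbb R}\{z\sqrt p\,|\omega_k-u|+s|u|\}=\omega_k\min\{z\sqrt p,\,s\}.
$$

Inequality (4), with $M_n$ in place of $M$, now gives $\mathcal R(n)\ge(4p-o(1))s$ uniformly in $n$. $\square$
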